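# Estimation of Additive Models with Continuous Variables and Many Discrete Cells under Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate one component of an additive regression at a point, when the design density is unknown and the discrete covariates may have as many cells as there are observations, or more. A smoothed least squares estimator is shown to be asymptotically normal. With constant error variance, its variance is that of the oracle estimator with the sample size replaced by the expected, locally weighted, residual degrees of freedom. The errors need only be centered given the current covariates. We assume a $k$ times differentiable component with fewer than $2k$ continuous arguments, regularity of the conditional design density, a leverage condition, and a Markov or mixing structure with conditional densities. In the mixing case a vanishing fraction of the sample is discarded. Mixing alone is shown to be insufficient. For independent observations with Gaussian errors and a nuisance part made of unrestricted cell effects, the rate and the variance are optimal. Explicit thresholds follow for one and two discrete factors.

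**Keywords:** additive models, sparse cells, oracle efficiency, marginal integration, weak exogeneity, minimax bounds

**AMS Codes:** 62G08, 62G20, 62M10

## 1 Introduction

Discrete regressors are usually said to cost nothing in nonparametric regression. For additive models with dependent data this was made precise by Camlong-Viot, Rodríguez-Póo and Vieu (2006, Theorem 1). They proved that the marginal integration estimator of Linton and Nielsen (1995) is asymptotically normal under strong mixing, at a rate that involves only the continuous arguments of the component. Their result has three limitations. The estimator uses the true design density. That density is bounded below, so there are finitely many cells, each holding a fixed share of the sample. Finally, the variance contains the square of the regression function.

The first and third limitations have been removed in many settings. The variance of an oracle who knows the other components is attained by Fan, Härdle and Mammen (1998), Mammen, Linton and Nielsen (1999) and Horowitz, Klemelä and Mammen (2006). Wang and Yang (2007) attain it under geometric mixing, and Gregory, Mammen and Wahl (2021) under sparsity. Wahl (2014) treats general nuisance spaces for independent data. His oracle bounds need a dimension of order at most $n/\log^4 n$ and a sup-norm condition that excludes rare cells.

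For sparse cells the closest results concern linear coefficients. Cattaneo, Jansson and Newey (2018) allow a number of controls proportional to $n$. Jochmans and Weidner (2019) and Verdier (2020) relate two-way effects to a bipartite graph. Zeng, Balakrishnan, Han and Kennedy (2024) find the quantity $n^2/J$ for a homogeneous treatment effect with $J$ cells. Nonparametric components have been studied in the regular layout of a panel (Henderson, Carroll and Li, 2008; Mammen, Støve and Tjøstheim, 2009). Dependence adds a difficulty: when errors feed back into later regressors, least squares with many controls can be inconsistent (Nickell, 1981; Mikusheva and Sølvsten, 2025).

This paper determines what the discrete variables cost. The answer is given by $\nu_n$, the expected number of degrees of freedom left after fitting the other components. Under the assumptions of Section 2, Theorem 1 gives a normal limit with an explicit variance at the rate $\nu_n^{-k/(2k+p)}$, for a continuous or mixed component with $p$ continuous arguments. The design is unknown, and the cell probabilities and cell effects of the nuisance factors are subject to no bounds. Theorems 2 and 3 give matching lower bounds for independent observations with Gaussian errors. In that setting, and if the other continuous component has moderate dimension, the oracle variance is attainable exactly when the expected number of occupied cells is $o(n)$. To our knowledge these results are new even for independent data.

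Our assumptions are not uniformly weaker than those of Camlong-Viot et al. We work on cubes, require $p<2k$, and add a condition on conditional densities that admits one lagged response but not several. Proposition 2 shows that with many cells something beyond mixing is needed, whatever the estimator.

Section 2 contains the estimator and its limit law, and Section 3 the lower bounds. Section 4 works out two layouts suggested by wage equations. All proofs are in the Appendix.

## 2 Additive Nonparametric Regression with Many Cells

We observe a stationary sequence $(X_i,Y_i)$, $i=1,\dots,n$, with

$$Y_i=\omega+m_1(X_{1i})+\sum_j m_{2j}(X_{2ji})+m_{34}(X_{3i},X_{4i})+\epsilon_i,\qquad E(\epsilon_i|X_i)=0. \tag{1}$$

Here $X_1\in[0,1]^{p_1}$ and $X_3\in[0,1]^{p_2}$, while $X_4$ and the finitely many $X_{2j}$ take values in countable sets. A single $X_{2j}$ gives the model of Camlong-Viot et al. The law of the sequence and the components may depend on $n$. The dimensions, the number of components and the positive constants $c,C$ do not.

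We treat two cases together.

* **Continuous component:** $U=X_1$, $g=m_1$, $W=(X_2,X_3,X_4)$, $p=p_1$.
* **Mixed component:** $U=(X_3,X_4)$, $g=m_{34}$, $W=(X_1,X_2)$, $p=p_2$. In this case $X_4$ has a fixed finite range.

In both, $Y=g(U)+\mu(W)+\epsilon$ and $U\in\mathcal U=[0,1]^p\times F$, with $p\ge1$ and $F$ finite. Integrals and norms on $\mathcal U$ refer to Lebesgue measure times counting measure. The discrete variables in $W$ are called *factors* and written $D_1,\dots,D_d$. We denote by $f(u|w)$ the conditional density of $U$ given $W$, and by $f_U$ its marginal density. The target is

$$\eta(u_0)=g(u_0)-\int gq,$$

where $q$ is a fixed bounded density and $u_0$ a fixed interior point.

Cut the unit cubes into cubes of side $b$. Let $\mathcal B$ be the space of functions on $\mathcal U$ that are polynomials of degree less than $k$ on each cube, for each label in $F$. Let $\mathcal V$ be the space of functions having the additive form of $\mu$, arbitrary in the discrete arguments and piecewise polynomial, in the same sense, in the continuous ones.

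Draw $n_0$ of the observations at random without replacement, where $n_0$ is specified below. On these, minimize

$$\sum_i\{Y_i-v(U_i)-v'(W_i)\}^2,\qquad v\in\mathcal B,\ v'\in\mathcal V.$$

Let $\hat g$ be the minimizing $v$ of least $L_2$ norm. Let $\hat\sigma^2$ be the residual sum of squares divided by the residual degrees of freedom. Put $K_h(u)=h^{-p}K((u-u_0)/h)$ if $u$ has the same label as $u_0$, and $K_h(u)=0$ otherwise. The estimator is

$$\hat\eta=\Lambda(\hat g),\qquad \Lambda(v)=\int(K_h-q)\,v. \tag{2}$$

This is marginal integration of a smoothed additive fit. The idea of resmoothing an undersmoothed pilot comes from Horowitz, Klemelä and Mammen (2006). We have $\hat\eta=\sum_i\ell_iY_i$, with weights $\ell_i$ computed from the covariates.

To define the effective sample size, take *independent* copies $W_1,\dots,W_n$ of $W$. Let $M$ be the orthogonal projector of $\mathbb R^n$ onto the orthogonal complement of $\{(v(W_i))_{i\le n}:v\in\mathcal V\}$, and set

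$$\nu_n=E\operatorname{tr}M,\qquad \nu_n(u)=E\sum_iM_{ii}f(u|W_i),\qquad \bar\nu_n=E\,\#\{i:M_{ii}>0\}. \tag{3}$$

These numbers depend on the process only through the law of a single $X_i$. Write $Z_i=(X_i,\epsilon_i)$ and let $P$ be its law. We use the following assumptions.

**(H.1)** $m_1$ and all $m_{34}(\cdot,x_4)$ are $k$ times continuously differentiable, with derivatives of order $k$ bounded by $C$. Moreover $p<2k$.

**(H.2a)** $(Z_i)$ is a Markov chain whose transition density with respect to its marginal law lies in $[c,C]$. We take $n_0=n$.

**(H.2b)** There is a stationary sequence $(S_i)$, with strong mixing coefficients $\alpha(s)$, such that the law of $Z_i$ given $S_i$ and $(Z_j)_{j\ne i}$ has a density $\varrho(\cdot|S_i)$ with respect to $P$. For some fixed $\beta>2$,

$$E\int\varrho(z|S_1)^\beta\,dP(z)\le C,\qquad \sum_s\alpha(s)^{1-2/\beta}\le C.$$

We take $n_0=(1-\delta_n)n$, with $\delta_n\to0$ and $\log(1/\delta_n)=o(\log\nu_n)$.

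**(H.2c)** $(X_i)$ is a Markov chain as in (H.2a), and $\epsilon_i=e(X_i,X_{i+1})$ with $|e|\le C$. We take $n_0=n$.

**(H.3)** $c\le f(u|w)\le C$, and $\sup_w|f(u_n|w)-f(u_0|w)|\to0$ whenever $u_n\to u_0$.

**(H.4)** $K$ is continuous, vanishes outside $[-1,1]^p$ and has integral one. Its moments of orders $1,\dots,k-1$ vanish.

**(H.5)** $\nu_n\to\infty$ and $\bar\nu_n\le C\nu_n$.

**(H.6)** $h\asymp\nu_n^{-1/(2k+p)}$ and $b\asymp h^{1+\gamma}$, for a fixed $0<\gamma<(2k-p)/(2p)$.

**(H.7)** $\sigma^2(x)=E(\epsilon^2|X=x)\ge c$, and $E(|\epsilon|^{\beta}|X)\le C$ for some fixed $\beta>2$.

Assumption (H.2b) covers observations that are conditionally independent given a hidden mixing state, under the displayed bounds. It also covers a fixed stationary Gaussian vector autoregression with nonsingular innovations, with $S_i$ the vector of neighbouring terms. By Jensen's inequality it is preserved, with the same constants, when a measurable map is applied to each term. Such a process may therefore be discretized into any number of cells. Assumption (H.2c) permits $X_{1i}=Y_{i-1}$. None of the three conditions requires the errors to be uncorrelated, or centered given past or future covariates.

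The second part of (H.5) says that the leverages below one are, on average, bounded away from one. It holds whenever $\nu_n\asymp n$, and whenever $W$ is a single factor.

**Theorem 1** *Assume (H.1), one of (H.2a)–(H.2c), and (H.3)–(H.7). The following holds for the continuous and for the mixed component.*

*i) With $s_n^2=\sum_i\ell_i^2\sigma^2(X_i)$,*

$$\frac{\hat\eta-\Lambda(g)}{s_n}\to_d\mathcal N(0,1),\qquad \nu_n(u_0)h^p\sum_i\ell_i^2\to_p\int K^2. \tag{4}$$

*Moreover $\Lambda(g)-\eta(u_0)=O(h^k)$, so that $\hat\eta-\eta(u_0)=O_p(\nu_n^{-k/(2k+p)})$.*

*ii) If $\sigma^2(x)$ is a fixed constant $\sigma^2$, then $\hat\sigma^2\to_p\sigma^2$. If in addition $g$ does not depend on $n$, then*

$$\sqrt{\nu_n(u_0)h^p}\,\Big(\hat\eta-\eta(u_0)-h^k\sum_{|j|=k}\frac{\partial^jg(u_0)}{j!}\int t^jK(t)\,dt\Big)\to_d\mathcal N\Big(0,\ \sigma^2\!\int K^2\Big). \tag{5}$$

The continuous part of the nuisance often has no effect on (5). Let $W$ contain $p'$ continuous variables. Suppose that $p'=0$, or that $p'(1+\gamma)<2k+p$ and $X_4$ has a fixed finite range. Then $\mathcal V$ exceeds the space $\mathcal V^0$ of sums $\sum_j\theta_j(D_j)$ by $O(b^{-p'})=o(h^{-2k-p})$ dimensions. Enlarging a space by $r$ dimensions decreases $M$ by a projector of rank at most $r$. Hence (H.5) may be checked, and $h$ and $\nu_n(u_0)$ computed, with $\mathcal V^0$ in place of $\mathcal V$.

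Suppose further that each factor has $o(n)$ occupied cells on average. This is true of every fixed discrete distribution, even one with infinite support. Then $\nu_n(u_0)\sim nf_U(u_0)$, and (5) gives the oracle variance $\sigma^2\int K^2/f_U(u_0)$ at the rate $\sqrt{nh^p}$. For comparison, Camlong-Viot et al. obtain for $m_1$ the variance

$$\int K^2\int\{\sigma^2+m^2(u_0,w)\}\frac{q_W^2(w)}{f_X(u_0,w)}\,dw,$$

where $m$ is the regression function, $f_X$ the known design density and $q_W$ their weight density. By the Cauchy–Schwarz inequality this is at least the oracle variance, even if the term $m^2$ is dropped.

## 3 Efficiency of the Estimator

In this section the observations are independent, and $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$. We take $\mu=\sum_{j\le d}\theta_j(D_j)$ with $d\ge1$, and $\mathcal V=\mathcal V^0$. Lower bounds for this submodel hold in any model that contains it. By the preceding remarks, they also match Theorem 1 when there is a continuous nuisance of moderate dimension.

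Let $\Theta(B,B')$ be the set of $(g,\theta)$ such that the derivatives of $g$ of orders $0,\dots,k$ are continuous and bounded by $B$, and $|\theta_j|\le B'$. The value $B'=\infty$ leaves the effects unrestricted. To compare variances at equal smoothing bias, we take $\Lambda(g)$ as the target and put

$$R_n(B,B')=\inf_{\tilde\eta}\ \sup_{\Theta(B,B')}E\min\{(\tilde\eta-\Lambda(g))^2,\ Bh^{2k}\}.$$

The infimum is over all estimators, and these may use the law of $X$.

**Theorem 2** *Assume (H.3) and (H.4).*

*i) If $p<2k$ and (H.5), (H.6) hold, then*

$$\lim_{B\to\infty}\liminf_{n\to\infty}\ \nu_n(u_0)h^pR_n(B,\infty)=\sigma^2\!\int K^2.$$

*If also $\nu_n\asymp n$, the same is true with $R_n(B,B)$.*

*ii) If $h\asymp n^{-1/(2k+p)}$ and $\limsup\nu_n/n<1$, then for every finite $B'>0$*

$$\lim_{B\to\infty}\liminf_{n\to\infty}\ nf_U(u_0)h^pR_n(B,B')>\sigma^2\!\int K^2.$$

Part i) shows that the variance in (5) is the smallest possible. Part ii) shows that the oracle variance is lost once the number of occupied cells is proportional to $n$, even when the design is known and the effects have a small fixed bound. The next result concerns the rate for $\eta(u_0)$ itself.

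**Theorem 3** *There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\eta}\ \sup\ \Pr\big\{|\tilde\eta-\eta(u_0)|\ge c(1+\bar\nu_n)^{-k/(2k+p)}\big\}>0$$

*in each of the following situations.*

*i) The design is known, $f\le C$, and the supremum is over $\Theta(1,\infty)$.*

*ii) $U=X_1$, $W$ is a single factor with known cell probabilities, and $\nu_n\ge n^a$ for some $a>0$. The supremum is over $\Theta(1,1)$ and over conditional densities with $\sup|f-1|\le\varepsilon_n$, for a suitable sequence $\varepsilon_n\to0$.*

Under (H.5) this is the rate of Theorem 1. If $\bar\nu_n$ is bounded, part i) excludes uniformly consistent estimation. Part ii) shows that, for one factor and an unknown design, bounding the effects does not improve the rate.

## 4 An application: Worker and firm effects in a wage equation

Let $Y$ be a log wage and $U$ a continuous characteristic. Suppose the equation contains a worker effect and possibly a firm effect, as in Abowd, Kramarz and Margolis (1999). We compute the effective sample size for two stylized designs in which $W$ consists of these factors alone.

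**Proposition 1** *i) For one factor with cell probabilities $\pi_x$, we have $\bar\nu_n\le2\nu_n$ and*

$$\nu_n(u)=\sum_xf(u|x)\{n\pi_x-1+(1-\pi_x)^n\}.$$

*For $J$ equally likely cells, $\nu_n\asymp\min(n,n^2/J)$. If $n/J\to\lambda\in(0,\infty)$, then $\nu_n/n\to1-(1-e^{-\lambda})/\lambda$.*

*ii) Take two independent factors with $J$ equally likely cells each, and let $n/J\to\lambda<\infty$. If $\lambda<1$, then $\bar\nu_n$ is bounded. If $\lambda>1$, then*

$$\nu_n/n\to(1-\xi)(1+\xi-2/\lambda)>0,$$

*where $\xi\in(0,1)$ solves $\xi=e^{-\lambda(1-\xi)}$.*

Combine this with Theorems 1 and 3, for unrestricted effects. With one uniform factor, uniformly consistent estimation is possible exactly when $J=o(n^2)$. With two, the usual rate $n^{-k/(2k+p)}$ holds for every $\lambda>1$, and uniform consistency is impossible for every $\lambda<1$. When $U$ is independent of $W$, the ratio $\nu_n/n$ is the efficiency relative to the oracle at equal bandwidth.

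| Observations per cell, $\lambda$ | 0.5 | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| One factor | 0.21 | 0.48 | 0.57 | 0.68 | 0.80 | 0.90 |
| Two factors | 0 | 0.05 | 0.16 | 0.37 | 0.60 | 0.80 |

Table 1: *Limit of $\nu_n/n$.*

The second layout also explains why our dependence conditions involve densities.

**Proposition 2** *Let $U$ be uniform on $[0,1]$ and independent of two factors as in Proposition 1.ii, with $1<\lambda<3/2$. There is a family of stationary processes with this design that satisfy (1), (H.1), (H.3), (H.5) and (H.7), and are geometrically strongly mixing uniformly in $n$, over which no estimator of $\eta(u_0)$ is uniformly consistent.*

## Appendix

### Proof of Theorem 1

The statements about $\Lambda(g)-\eta(u_0)$, including the bias term in (5), follow from Taylor's formula and (H.4). It remains to prove (4) and the consistency of $\hat\sigma^2$. We assume (H.2a) or (H.2b), and treat (H.2c) at the end.

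Write $\nu=\nu_n$, $\rho=h^k$ and $\kappa=\dim\mathcal B\asymp b^{-p}$. By (H.6), $\rho^2\asymp1/(\nu h^p)$, and each of $\kappa^2/\nu$, $\kappa\rho^2$ and $b^k/\rho$ is bounded by a negative power of $\nu$.

Let $V_1,\dots,V_{n_0}$ be the retained $Z_i$ in uniformly random order. Denote their law by $Q$, and put $P_0=P^{n_0}$. Let $A$ be the set of $z$ whose coordinate $u$ lies in the cube of half-side $\sqrt h$ around $u_0$, with the same label. Then $P(A|W)\asymp h^{p/2}$.

Let $\mathcal O$ be the $\sigma$-field generated by $I_A=\{i:V_i\in A\}$ and the $V_i$ with $i\notin I_A$. Let $Q^A$ be the law obtained from $Q$ by redrawing the $V_i$, $i\in I_A$, independently from $P(\cdot|A)$. Thus $Q^A$ agrees with $Q$ on $\mathcal O$, and has the same conditional law given $\mathcal O$ as $P_0$.

The proof rests on three claims. The first bounds two Kullback–Leibler divergences:

$$\mathrm{KL}(Q\|P_0)\le H_n\ \text{ with }1\le H_n=o(\log\nu),\qquad \mathrm{KL}(Q\|Q^A)\to0. \tag{6}$$

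Put $L=\exp\sqrt{H_n\log\nu}$, so that $L=\nu^{o(1)}$ and $\log L/H_n\to\infty$. Call an event *typical* if its complement has $P_0$-probability $O(1/L)$. The second claim is that, for a statistic $T$ defined below and uniformly on a typical event,

$$\nu_n(u_0)h^p\|\ell\|^2=\int K^2+o(1),\qquad \frac{\hat\eta-\Lambda(g)}{s_n}=T+o(1),\qquad \hat\sigma^2=\sigma^2+o(1), \tag{7}$$

the last relation being for constant variance. The third is that, for each real $t$,

$$E_0\big|E_0(e^{itT}|\mathcal O)-e^{-t^2/2}\big|^2=O(1/L). \tag{8}$$

These claims imply the theorem. Every event $G$ satisfies

$$Q(G)\le\frac{\mathrm{KL}(Q\|P_0)+\log2}{\log\{1/P_0(G)\}},$$

so typical events have $Q$-probability tending to one. By (8) and Markov's inequality, $E_0(e^{itT}|\mathcal O)\to e^{-t^2/2}$ in $Q$-probability. Pinsker's inequality and (6) then give

$$E_Qe^{itT}=E_{Q^A}e^{itT}+o(1)=E_Q\,E_0(e^{itT}|\mathcal O)+o(1)\to e^{-t^2/2},$$

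and (7) completes the argument.

**Proof of (6)**

Comparing an unordered dependent sample with an independent one is an idea found in Neumann (1998), de Bernardini, Gallesco and Popov (2018) and Han and Niles-Weed (2024). Relative entropy is used for a related purpose by Gavalakis, Johnson and Kontoyiannis (2024). We prove the two bounds that we need directly.

Let $1+\zeta_t(z)$ be the conditional $P$-density of $V_t$ given $V_1,\dots,V_{t-1}$. Put $\varphi(x)=x\log x-x+1$, so that $0\le\varphi(x)\le(x-1)^2$. For any set $A$ with $P(A)>0$,

$$\mathrm{KL}(Q\|P_0)\le\sum_{t\le n_0}E\int\zeta_t^2\,dP,\qquad \mathrm{KL}(Q\|Q^A)\le n_0\,E\int_A\zeta_{n_0}^2\,dP. \tag{9}$$

The first inequality follows from the chain rule. For the second, apply the chain rule conditionally on $\mathcal O$. By convexity, the $t$-th term can only increase if we condition on $1\{V_t\in A\}$ and all $V_s$, $s\ne t$. By exchangeability it then equals

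$$E\int_A(1+\zeta_{n_0})\log\frac{1+\zeta_{n_0}}{1+\bar\zeta}\,dP=E\Big[\int_A\varphi(1+\zeta_{n_0})\,dP-P(A)\varphi(1+\bar\zeta)\Big],$$

where $\bar\zeta$ is the $P$-average of $\zeta_{n_0}$ over $A$. This proves (9).

Under (H.2b), condition also on the time indices of $V_1,\dots,V_{t-1}$, and let $\mathcal S$ be the set of the other $n-t+1$ indices. The index of $V_t$ is uniform on $\mathcal S$. By the tower property, $\zeta_t(z)$ is a conditional expectation of

$$|\mathcal S|^{-1}\sum_{j\in\mathcal S}\{\varrho(z|S_j)-1\}.$$

The summands are centered for $P$-almost every $z$, and $\mathcal S$ is independent of them. Jensen's inequality and Davydov's covariance inequality (Bosq, 1998, Corollary 1.1) give

$$E\zeta_t(z)^2\le\frac{C\{E\varrho(z|S_1)^\beta\}^{2/\beta}}{n-t+1}.$$

By Hölder's inequality, the bounds in (9) are at most $C\log(1/\delta_n)$ and $C\delta_n^{-1}P(A)^{1-2/\beta}$. This proves (6).

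Under (H.2a), let $\varrho(z,z')$ be the transition density. Let $y=(y_1,\dots,y_{n-1})$ be the time-ordered sample with $V_n$ deleted and the gap closed. With respect to the product of $P$ and the law $P_*$ of $n-1$ consecutive terms of the chain, $(V_n,y)$ has density $R(z)=n^{-1}\sum_{j\le n}R_j(z)$, where

$$R_j(z)=\frac{\varrho(y_{j-1},z)\varrho(z,y_j)}{\varrho(y_{j-1},y_j)}\ \ (1<j<n),\qquad R_1(z)=\varrho(z,y_1),\qquad R_n(z)=\varrho(y_{n-1},z).$$

Each $R_j(z)$ is bounded above and away from zero, and has $P_*$-mean one by stationarity. Since $\varrho\ge c$, the chain mixes geometrically, so $E_*(R(z)-1)^2\le C/n$. The vector $(V_1,\dots,V_{n-1})$ is an independent shuffle of $y$. With $\bar R=\int R\,dP$, Jensen's inequality therefore gives

$$E\zeta_n(z)^2\le E_*\big[(R(z)-\bar R)^2/\bar R\big]\le C/n.$$

The second bound in (9) is thus at most $CP(A)$. Applying it with $A$ equal to the whole space gives also $\mathrm{KL}(Q\|P_0)\le C$.

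**Proof of (7)**

Here and in the proof of (8) we work under $P_0$, with observations numbered $1,\dots,n_0$. Write $R=\tilde O(x)$ if $|R|\le L^Cx$ on a typical event. By Chebyshev's inequality, a variable whose conditional second moment is $\tilde O(x^2)$ is $\tilde O(x)$. We may assume $\beta\le3$ in (H.7).

*Step 1: degrees of freedom.* Let $M$ now be the projector for the $n_0$ observations, and put

$$N=\operatorname{tr}M,\qquad N(u)=\sum_iM_{ii}f(u|W_i),\qquad I=\{i:M_{ii}>0\},\qquad\bar N=|I|.$$

The rows and columns of $M$ outside $I$ vanish.

At any sample size, deleting a set $\mathcal S$ of observations intersects the range of $M$ with $\{x:x_i=0,\ i\in\mathcal S\}$. It therefore decreases $M$ by a projector of rank at most $|\mathcal S\cap I|$. Hence $E\bar N\le\bar\nu_n$ and

$$0\le\nu_n(u_0)-EN(u_0)\le C(1-n_0/n)\bar\nu_n=o(\nu).$$

Deleting observation $i$ changes $N(u_0)$ by at most $C1\{i\in I\}$. The Efron–Stein inequality gives $\operatorname{Var}N(u_0)\le C\nu$. By (H.3), on a typical event determined by $\mathbf W=(W_i)$,

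$$\bar N\le L\nu,\qquad N\asymp N(u)\asymp\nu\ \text{ for all }u,\qquad \sup_{|u-u_0|_\infty\le2h}\Big|\frac{N(u)}{\nu_n(u_0)}-1\Big|=o(1). \tag{10}$$

We condition on such a $\mathbf W$.

*Step 2: the Gram form.* For functions $v,v'$ of the covariates, put

$$\hat\Gamma(v,v')=\sum_{i,j}M_{ij}v(X_i)v'(X_j),\qquad\Gamma=E(\hat\Gamma|\mathbf W).$$

If both functions depend on $u$ only, then

$$\Gamma(v,v')=\int vv'N(u)\,du+\Gamma_1(v,v'),\qquad|\Gamma_1(v,v')|\le C\bar N\|v\|_1\|v'\|_1. \tag{11}$$

Indeed, the off-diagonal part of $M$ has operator norm at most one, and $|E(v(U_i)|W_i)|\le C\|v\|_1$.

Next, if $v$ depends on $u$ only and $|v'(u,w)|\le\bar v(u)$, then

$$\operatorname{Var}\{\hat\Gamma(v,v')|\mathbf W\}\le C\bar N\big(\|v\bar v\|_2^2+\|v\|_2^2\|\bar v\|_2^2\big). \tag{12}$$

To see this, write $v(U_i)=x_i+\xi_i$ and $v'(X_i)=x_i'+\xi_i'$, where $x_i,x_i'$ are the conditional means. Then $\hat\Gamma-\Gamma$ equals

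$$\sum_iM_{ii}(\xi_i\xi_i'-E\xi_i\xi_i')+\sum_{i\ne j}M_{ij}\xi_i\xi_j'+\xi^\top Mx'+x^\top M\xi'.$$

Each term obeys the bound in (12). This follows from independence, from $\sum M_{ij}^2\le\bar N$, and from $\|Mx\|^2\le\bar N\max_ix_i^2$ for every vector $x$.

An orthonormal basis $(\phi_j)$ of $\mathcal B$ satisfies $\sum_j\phi_j^2\le C\kappa$. Sum (12) over this basis. For any $a\in\mathcal B$ determined by $\mathbf W$, and with suprema over the unit ball of $\mathcal B$, we obtain

$$\sup_{v,v'}|(\hat\Gamma-\Gamma)(v,v')|=\tilde O(\kappa\sqrt\nu),\qquad\sup_v|(\hat\Gamma-\Gamma)(a,v)|=\tilde O(\sqrt{\kappa\nu}\,\|a\|_2). \tag{13}$$

On $\mathcal B_0=\{v\in\mathcal B:\int v=0\}$ we have

$$\Gamma(v,v)\ge\sum_iM_{ii}\operatorname{Var}(v(U_i)|W_i)\ge cN\|v\|_2^2.$$

Since $\kappa^2/\nu$ is polynomially small, on a typical event

$$\hat\Gamma(v,v)\ge c\nu\|v\|_2^2\qquad\text{for all }v\in\mathcal B_0. \tag{14}$$

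Both $\hat\Gamma$ and $\Lambda$ annihilate constants. So there is a unique $\hat a\in\mathcal B_0$ with $\hat\Gamma(\hat a,v)=\Lambda(v)$ for all $v\in\mathcal B$. The normal equations read $\hat\Gamma(v,\hat g)=v(\mathbf U)^\top M\mathbf Y$, and hence $\ell=M\hat a(\mathbf U)$.

*Step 3: local weights.* Define $a\in\mathcal B$ by

$$\int avN(u)\,du=\int K_hv\qquad\text{for all }v\in\mathcal B,$$

and put $\ell^0=Ma(\mathbf U)$. These equations separate over the cubes, so $a$ vanishes on the cubes that miss the support of $K_h$. Take for $v$ the restriction of $a$ to one cube and use the equivalence of norms on polynomials. This gives

$$\|a\|_\infty\le C\rho^2,\qquad\|a\|_1\le C/\nu,\qquad\|a\|_2^2\le C\rho^2/\nu. \tag{15}$$

The integral $\int a^2N(u)\,du$ is the maximum of $2\int K_hv-\int v^2N(u)\,du$ over the $v\in\mathcal B$ supported on the remaining cubes. By (10) it equals $(1+o(1))\|\Pi K_h\|_2^2/\nu_n(u_0)$, where $\Pi$ is the $L_2$ projector onto $\mathcal B$. As $K$ is uniformly continuous and $b/h\to0$, we have $\|\Pi K_h\|_2^2\sim h^{-p}\int K^2$. Now (11), (13) and (15) yield

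$$\|\ell^0\|^2=\hat\Gamma(a,a)=\frac{\int K^2+o(1)}{\nu_n(u_0)h^p}+\tilde O\big(\nu^{-1}+\rho^2\sqrt{\kappa/\nu}\big). \tag{16}$$

The last term is $o(\rho^2)$. The same three bounds give, uniformly in $v\in\mathcal B$,

$$\hat\Gamma(\hat a-a,v)=-\int qv-\Gamma_1(a,v)-(\hat\Gamma-\Gamma)(a,v)=\tilde O(1+\rho\sqrt\kappa)\,\|v\|_2=\tilde O(1)\|v\|_2.$$

Take for $v$ the function $\hat a-a$ minus its mean, and apply (14). Then

$$\|\ell-\ell^0\|=\tilde O(\nu^{-1/2})=\tilde O(\rho h^{p/2}). \tag{17}$$

Together with (16), this proves the first part of (7).

*Step 4: approximation error.* By (H.1) we can write $Y_i=g^*(U_i)+\mu^*(W_i)+r(X_i)+\epsilon_i$, with $g^*\in\mathcal B$, $\mu^*\in\mathcal V$ and $\|g-g^*\|_\infty+\|r\|_\infty\le Cb^k$. Therefore

$$\hat\eta=\Lambda(g^*)+\hat\Gamma(a,r)+(\ell-\ell^0)^\top Mr(\mathbf X)+(\ell-\ell^0)^\top\epsilon+\ell^{0\top}\epsilon.$$

The first term is $\Lambda(g)+O(b^k)$. As in (11), the second has conditional mean at most $C\bar N\|a\|_1b^k$ in absolute value, and by (12) its conditional variance is $\tilde O(\rho^2b^{2k})$. So it is $\tilde O(b^k)$. The third is $\tilde O(b^k)$, by (17) and $\|Mr(\mathbf X)\|\le C\bar N^{1/2}b^k$. The fourth is $\tilde O(\rho h^{p/2})$, by conditioning on the covariates.

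Put $s_0^2=\sum_i(\ell_i^0)^2\sigma^2(X_i)$ and $T=\ell^{0\top}\epsilon/s_0$, with $T=0$ if $s_0=0$. On a typical event $s_0\asymp\rho$. Also $|s_n-s_0|\le C\|\ell-\ell^0\|$ and $T=\tilde O(1)$. Hence

$$\frac{\hat\eta-\Lambda(g)}{s_n}-T=\tilde O(h^{p/2}+b^k/\rho),$$

which is the second part of (7).

*Step 5: the error variance.* Let $M_1\le M$ be the residual projector of the full fit. Then $\operatorname{tr}M_1\ge N-\kappa\ge c\nu$, the residual vector is $M_1(\epsilon+r(\mathbf X))$, and $\|M_1r(\mathbf X)\|=\tilde O(\sqrt\nu\,b^k)$. Given the covariates, the off-diagonal part of $\epsilon^\top M_1\epsilon-\sigma^2\operatorname{tr}M_1$ has second moment at most $CN$. Its diagonal part has absolute moment of order $\beta/2$ at most $CN$, by the von Bahr–Esseen inequality. The whole expression is thus $\tilde O(\nu^{2/\beta})$, which proves the last part of (7).

**Proof of (8)**

We first show that no weight dominates. Write $a(U_i)=x_i+\xi_i$ as in Step 2. By (15), $\|Mx\|=\tilde O(\nu^{-1/2})$. Conditionally on $\mathbf W$,

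$$E\sum_i(M\xi)_i^4\le\sum_i\Big\{3\Big(\sum_jM_{ij}^2E\xi_j^2\Big)^2+\sum_jM_{ij}^4E\xi_j^4\Big\}\le CN\int a^4\le C\rho^6.$$

Consequently

$$\max_i|\ell_i^0|/\rho=\tilde O(h^{p/2}+\rho^{1/2}). \tag{18}$$

Let $\mathcal O^+$ be generated by $\mathcal O$ and $\mathbf W$. Take a conditionally independent copy of the sample given $\mathcal O^+$, and mark it with primes. The two samples differ only in the pairs $(U_i,\epsilon_i)$, $i\in I_A$. Given $\mathbf W,\mathbf U,\mathbf U'$, the errors $\epsilon_i$ ($i\le n_0$) and $\epsilon_i'$ ($i\in I_A$) are independent and centered. The conditional covariance of $T$ and $T'$ is

$$\chi=\frac{a(\mathbf U)^\top y}{s_0s_0'},\qquad y=M\operatorname{diag}\big(\sigma^2(X_i)1\{i\notin I_A\}\big)\,\ell^{0\prime}.$$

The vector $y$ is determined by $\mathcal O^+$ and $\mathbf U'$. It is supported on $I$, and $\|y\|\le C\rho$ on a typical event.

Given $\mathcal O^+$ and $\mathbf U'$, the variables $a(U_i)$ are independent and vanish for $i\notin I_A$. Their means are at most $Ch^{-p/2}\|a\|_1$ in absolute value, and their second moments at most $Ch^{-p/2}\|a\|_2^2$. By Markov's inequality $|I\cap I_A|=\tilde O(\nu h^{p/2})$. So the conditional second moment of $a(\mathbf U)^\top y$ is at most

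$$C\|y\|^2\big(h^{-p/2}\|a\|_2^2+|I\cap I_A|\,h^{-p}\|a\|_1^2\big)=\tilde O(\rho^4h^{p/2}).$$

Hence $\chi=\tilde O(h^{p/4})$.

For a sum of independent centered variables, the characteristic function at $t$ differs from that of the normal law with the same variance by at most $C_t$ times the sum of the absolute moments of order $\beta$. Apply this to $T$ and to $T-T'$, given $\mathbf W,\mathbf U,\mathbf U'$. The variances are $1$ and $2-2\chi$, and by (18) the errors are $O(\nu^{-c})$ on a typical event. Therefore

$$Ee^{itT}=e^{-t^2/2}+O(1/L),\qquad E\big|E(e^{itT}|\mathcal O^+)\big|^2=Ee^{it(T-T')}=e^{-t^2}+O(1/L).$$

Expanding the square gives (8) with $\mathcal O^+$ in place of $\mathcal O$. Jensen's inequality gives it for $\mathcal O$.

**The case (H.2c)**

Fix $\tau>0$, and add $\tau\xi_i$ to $\epsilon_i$, where the $\xi_i$ are independent standard Laplace variables, independent of the data. Let $l$ be the density of $\tau\xi_i$, and $\varrho_X$ the transition density of $(X_i)$. Put

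$$\psi(x,z,x')=\varrho_X(x,x')\,l(z-e(x,x'))/l(z).$$

This function is bounded above and away from zero, with bounds depending on $\tau$. The sequence $(X_i,\epsilon_i+\tau\xi_i)$ is a Markov chain. Its transition density with respect to its marginal law is $\psi(x,z,x')/\int\psi(x,z,\cdot)\,dP_X$. So (H.2a) holds, and the theorem applies to the perturbed responses.

The perturbation leaves $\ell$ unchanged and multiplies $s_n^2$ by a factor in $[1,1+C\tau^2]$. Conditionally on the data, it changes $\hat\eta$ by a term with second moment at most $C\tau^2s_n^2$, and $\hat\sigma$ by a term with second moment at most $2\tau^2$. Let $n\to\infty$ and then $\tau\to0$. ∎

### Proof of Theorem 2

Let $G_0$ be smooth and supported in $[-1,1]^p$. Put $G(u)=G_0((u-u_0)/h)$ on the label of $u_0$, and $G=0$ on the other labels. Take $g=th^kG$ with $|t|\le t_0$. Given the covariates,

$$\mathbf Y\sim\mathcal N(t\Delta+\Psi\theta,\ \sigma^2\mathrm{Id}),$$

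where $\Delta_i=h^kG(U_i)$ and $\Psi$ is the indicator matrix of the occupied cells. Give $t$ and all the effects independent squared-cosine priors on $[-t_0,t_0]$ and $[-B',B']$. Their Fisher informations are $\pi^2/t_0^2$ and $\pi^2/B'^2$.

We use the van Trees argument (Gill and Levit, 1995). Let $\mathsf S$ be the derivative of the log joint density of $(\mathbf Y,t,\theta)$ in the parameter direction $(1,-x)$. Integration by parts gives $E(\tilde t-t)\mathsf S=1$ for any bounded estimator $\tilde t$, and

$$E\mathsf S^2=\sigma^{-2}\|\Delta-\Psi x\|^2+\pi^2\|x\|^2/B'^2+\pi^2/t_0^2.$$

Minimize over $x$, apply the Cauchy–Schwarz inequality, and average over the covariates using Jensen's inequality. This gives

$$E(\tilde t-t)^2\ge\big(\sigma^{-2}E\Delta^\top M_\tau\Delta+\pi^2/t_0^2\big)^{-1}, \tag{19}$$

where $M_\tau=\tau(\tau\,\mathrm{Id}+\Psi\Psi^\top)^{-1}$ and $\tau=\pi^2\sigma^2/B'^2$. For unrestricted effects, let $B'\to\infty$ at fixed $n$. The maximal risk then obeys (19) with $M_0=M$.

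Put $\nu_{n,\tau}=E\sum_i(M_\tau)_{ii}f(u_0|W_i)$. For $\tau>0$ we have $(M_\tau)_{ii}\ge\tau/(\tau+d)$, so $\nu_{n,\tau}\asymp n$. Thus $h^{2k+p}\nu_{n,\tau}\asymp1$ in every case of the theorem. As in (11), the off-diagonal part of $E\Delta^\top M_\tau\Delta$ is $O(h^{2k+2p}\bar\nu_n)$ for $\tau=0$, and $O(h^{2k+2p}n)$ for $\tau>0$. By (H.3),

$$E\Delta^\top M_\tau\Delta=h^{2k+p}\nu_{n,\tau}\Big(\int G_0^2+o(1)\Big).$$

Also $\Lambda(g)=th^k(\int KG_0+o(1))$, and we choose $G_0$ with $\int KG_0\neq0$. Given $\tilde\eta$, let $\tilde t$ be the point of $[-t_0,t_0]$ nearest to $\tilde\eta/\Lambda(h^kG)$. For $B$ large in terms of $t_0$ and $G_0$, the prior is supported in $\Theta(B,B')$, and the truncated loss is at least $\Lambda(h^kG)^2(\tilde t-t)^2$. Apply (19), let $t_0\to\infty$, and then let $G_0\to K$ in $L_2$. We obtain

$$\lim_{B\to\infty}\liminf_{n\to\infty}\ \nu_{n,\tau}h^pR_n(B,B')\ge\sigma^2\int K^2. \tag{20}$$

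*Part i).* For $B'=\infty$, (20) is the required lower bound. The upper bound follows from (4), which holds along every sequence of parameters, because the normalized loss is bounded.

For bounded effects we use an argument of Lück (1994). Since $\Psi\Psi^\top$ has integer entries, the product of its nonzero eigenvalues $e_j$ is a positive integer. Moreover

$$\sum_{e_j>1}\log e_j\le\operatorname{tr}\Psi\Psi^\top=dn.$$

So for $\tau<1$, at most $2dn/\log(1/\tau)$ of the $e_j$ lie in $(0,\sqrt\tau]$. It follows that

$$\operatorname{tr}(M_\tau-M)=\sum_j\frac{\tau}{\tau+e_j}\le\frac{2dn}{\log(1/\tau)}+n\sqrt\tau.$$

As $M_\tau\ge M$ and $\nu_n\asymp n$, the ratio $\nu_{n,\tau}/\nu_n(u_0)$ tends to one as $B'\to\infty$, uniformly in $n$. Now use (20) and $R_n(B,B)\ge R_n(B,B')$ for $B\ge B'$.

*Part ii).* Let $\Psi_j$ be the block of $\Psi$ for factor $j$, with $J_j$ columns. The nonzero eigenvalues of $\Psi_j\Psi_j^\top$ are the cell counts, and $\Psi\Psi^\top\ge\Psi_j\Psi_j^\top$. Hence

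$$\operatorname{tr}(\mathrm{Id}-M_\tau)\ge\max_j\frac{J_j}{1+\tau}\ge\frac{\operatorname{rank}\Psi}{d(1+\tau)}.$$

Therefore $nf_U(u_0)-\nu_{n,\tau}\ge c(n-\nu_n)/(1+\tau)$, and (20) gives the strict inequality. ∎

### Proof of Theorem 3

Take $0\le G_0\le1$ with $G_0(0)=1$, and $h=h_0(1+\bar\nu_n)^{-1/(2k+p)}$. Choose $h_0\le1$ so small that $G$ is supported inside $\mathcal U$ and $\int Gq\le1/2$. Choose $t_0$ so small that $g=th^kG$ obeys the derivative bounds for $|t|\le t_0$. Then $\eta(u_0)=th^k(1-\int Gq)$.

*Part i).* We have

$$E\Delta^\top M\Delta\le E\sum_{i:M_{ii}>0}\Delta_i^2\le C\bar\nu_nh^{2k+p}\le C.$$

By (19), the maximal mean squared error for $t$ is bounded away from zero. Since $\tilde t$ may be confined to $[-t_0,t_0]$, the bound in probability follows.

*Part ii).* As in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009), we construct two mixtures that agree on cells observed once. Put $g_1=t_0h^kG$ and $e=\|g_1\|_\infty$. By assumption, $e$ is bounded by a negative power of $n$. Let $\pi_0(\theta)\propto(1-\theta^2)_+^s$ with $s\ge2$. Draw the parameters of the cells independently, according to one of two priors.

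* Under the first, $g=0$, $\theta\sim\pi_0$ and $f=1$.
* Under the second, $g=g_1$ and $\theta\sim\pi_1(\theta)=\int\pi_0(\theta+g_1(u))\,du$. The density of $U$ in the cell is $\pi_0(\theta+g_1(u))/\pi_1(\theta)$.

If $|\theta|\le1-\sqrt e$, the last density is $1+O(\sqrt e)$ uniformly. The opposite event has probability $O(e^{s/2})$, which is $o(1/n)$ for a large fixed $s$. Resetting such cells to $\theta=0$ and $f=1$ makes the second prior admissible with $\varepsilon_n=C\sqrt e$. At most $n$ cells are visited, so this changes the law of the data by $o(1)$ in total variation. We may therefore work with the unmodified prior.

Given the cell labels, different cells are independent. In a cell with one observation, $(\theta,U,Y)$ has the densities

$$\pi_0(\theta)\phi_\sigma(y-\theta)\qquad\text{and}\qquad\pi_0(\theta+g_1(u))\,\phi_\sigma(y-\theta-g_1(u))$$

under the two priors, where $\phi_\sigma$ is the error density. These differ by a translation in $\theta$. So the two laws of $(U,Y)$ coincide. Since both factors have finite Fisher information, the Hellinger distance $d_1$ between the two laws of $(\theta,U,Y)$ satisfies $d_1^2\le C\int g_1^2$.

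In a cell with $r\ge2$ observations, adjoin $\theta$ to the data. Changing its law from $\pi_0$ to $\pi_1$ costs at most $d_1$. Changing next the conditional law of the observations costs at most $2d_1$ for one observation, by the triangle inequality. By subadditivity of squared Hellinger distance, it costs at most $2d_1\sqrt r$ for $r$ observations. The squared distance for the cell is thus at most $9rd_1^2$.

Sum over the cells with $r\ge2$ and average over the labels. The squared Hellinger distance between the two mixtures is at most $C\bar\nu_n\int g_1^2\le Ct_0^2$. For small $t_0$, their total variation distance is below $1/2$. The two values of $\eta(u_0)$ differ by at least $t_0h^k/2$, and Le Cam's two-point inequality concludes the proof. ∎

### Proof of Proposition 1

*Part i).* In a cell with $r$ observations, $M_{ii}=1-1/r$. The cell contributes $(r-1)_+$ to the trace and $r1\{r\ge2\}$ to the number of positive diagonal entries. Taking binomial expectations gives all the claims.

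*Part ii).* View the observations as the edges of a bipartite multigraph on $2J$ vertices. The range of $M$ is its cycle space. Thus $M_{ii}>0$ exactly when edge $i$ lies on a cycle, and $\operatorname{tr}M$ is $n-2J$ plus the number of components.

There are at most $n^{2l}$ ordered lists of $2l$ distinct edges. The probability that cyclically consecutive edges in such a list share alternately their first and second labels is $J^{-2l}$. Hence $\bar\nu_n\le\sum_{l\ge1}(n/J)^{2l}$, which is bounded if $\lambda<1$.

For $\lambda>1$ we count components as in Erdős and Rényi (1960). Their expected number is $2J$ times the mean reciprocal size of the component of a given vertex. The exploration of this component converges to a Poisson$(\lambda)$ branching process, whose total size is $j$ with probability $e^{-\lambda j}(\lambda j)^{j-1}/j!$. The mean reciprocal size therefore tends to

$$\frac1\lambda\sum_{j\ge1}\frac{j^{j-2}}{j!}(\lambda e^{-\lambda})^j=\xi-\frac{\lambda\xi^2}2.$$

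Here we used the tree identity $\sum_jj^{j-2}(xe^{-x})^j/j!=x-x^2/2$, valid for $0\le x\le1$, at $x=\lambda\xi$. The limit of $\nu_n/n$ follows. It is positive because $\lambda=-\log\xi/(1-\xi)>2/(1+\xi)$. ∎

### Proof of Proposition 2

Cut time into runs by a stationary renewal process whose lengths are 1 or 2 with equal probability. Give each run an independent uniform pair of labels and an independent $\mathcal N(0,1)$ variable $e$. Let the $U_i$ be independent and uniform. Take $g=tG$ with $|t|\le1$, where $G$ is a fixed smooth function with $\int G=0$ and $G(u_0)\ne\int Gq$. For each $i$ in a run, set

$$Y_i=\sum_{j\text{ in the run}}g(U_j)+\theta_1(D_1)+\theta_2(D_2)+e,$$

with unrestricted effects. Then $\epsilon_i$ is $e$ plus the value of $g$ at the other member of the run, if there is one. It is centered and independent of $X_i$, so (1) and (H.7) hold. Assumptions (H.1) and (H.3) are immediate, and (H.5) follows from Proposition 1.

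Each observation is a function of finitely many neighbouring terms of an aperiodic two-state Markov chain and of an independent i.i.d. sequence. So the process is geometrically mixing, uniformly in $n$.

Reveal the runs that meet $\{1,\dots,n\}$, with all their covariates. The data then form a Gaussian linear model with one observation per run, and with bounded entries $\Delta=\sum_{j\text{ in the run}}G(U_j)$. The number of runs is $(2/3+o_p(1))n$. With probability tending to one it is below $\lambda_1J$, for some $\lambda_1<1$. Given such runs, the cycle count in the previous proof shows that $E\Delta^\top M\Delta\le C$. By (19), $t$ cannot be estimated uniformly consistently, and neither can its nonzero multiple $\eta(u_0)$. ∎
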